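\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\oh}{{\otimes h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sle}{\le_{\mathrm{sos}}}
\newcommand{\sge}{\ge_{\mathrm{sos}}}
\newcommand{\fl}[1]{\|#1\|_{\mathrm{fl}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\psdrank}{psdrank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\title[Finite convergence for separable Hermitian tensors]
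{Finite Convergence at an Explicit Order for Separable Hermitian Tensors of Large Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dressler, Nie and Yang detect separability of Hermitian tensors with a hierarchy of
semidefinite relaxations. They prove finite convergence under an assumption on a dual
optimizer, with no bound on the relaxation order. We prove finite convergence without that
assumption, and bound the order, for positive combinations of $r$ random rank-$1$ terms with
$m\ge2$ factors of dimension comparable to $n$. If $r\le n^{2m-1}/(\log n)^c$, then with high
probability the relaxation of order $(\log n)^c(1+r/n^m)^{1/(m-1)}$ has a single feasible point,
and this point is flat. This holds for all positive weights and every objective. The range of $r$
is optimal up to the logarithmic factor, and goes far past the length of order $n^m$ at which
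the flattening matrix becomes nonsingular. The same tensors have psd rank $r$ and a unique
psd decomposition.
\end{abstract}

\maketitle

\section{Introduction}

Hermitian tensors describe mixed states of composite quantum systems, and the separable ones
describe states without entanglement. Let $m\ge2$, let $n_1,\ldots,n_m$ be positive integers,
and put $M=n_1\cdots n_m$. For $z=(z_1,\ldots,z_m)$ with $z_j\in\C^{n_j}$, write
\[
[z]_\oh=z_1\otimes\cdots\otimes z_m\otimes\overline z_1\otimes\cdots\otimes\overline z_m,
\qquad \hat z=z_1\boxtimes\cdots\boxtimes z_m\in\C^M,
\]
where $\boxtimes$ is the Kronecker product. The real span of the tensors $[z]_\oh$ is the space of
\emph{Hermitian tensors}. The linear map $\mathfrak m$ with
$\mathfrak m([z]_\oh)=\hat z\hat z^*$ identifies it with the Hermitian $M\times M$ matrices.
Let $\bS$ be the product of the unit spheres of the spaces $\C^{n_j}$. A Hermitian tensor is
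\emph{separable} if it has a \emph{positive decomposition}
\begin{equation}\label{eq:H}
\cH=\sum_{t=1}^r\lambda_t[u_t]_\oh,\qquad \lambda_t>0,\quad u_t=(u_t^1,\ldots,u_t^m)\in\bS.
\end{equation}
We call $r$ the length of the decomposition. See \cite{NY} for background.

\subsection{Known results on separable Hermitian tensors}

Separability is a truncated moment problem. Building on \cite{Nie,LN}, Dressler, Nie and Yang
\cite{DNY} solve it by semidefinite relaxations of orders $k=m,m+1,\ldots$. Their algorithm
always stops on a nonseparable tensor. On a separable tensor it stops, by
\cite[Theorem~3.6]{DNY}, if the objective is interior to the cone of sums of squares and
\cite[Assumption~3.5]{DNY} holds. This assumption asks for a dual optimizer whose polynomial has
a Putinar representation and finitely many critical zeros. The stopping order is not estimated.
Huang, Nie and Yuan \cite{HNY} obtain finite convergence for generalized moment problems from
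optimality conditions, again imposed on a dual optimizer. For polynomial optimization, Huang
\cite{Huang} bounds the exact order under such conditions. His bound grows at least exponentially
with the number of minimizers, whose counterpart here is $r$.

More is known for short decompositions. Uniqueness is studied in \cite{AS,CD,HK}. Generic
bipartite decompositions can be computed in polynomial time when $r$ is a small constant fraction
of $M$ \cite{JLV}. In the analogous range, Kang and Yang \cite{KY} show that generic atoms span a
simplicial face of the real pseudo-moment cone. These general results use the range of a singular
matrix. When $r\ge M$, the matrix $\mathfrak m(\cH)$ and its partial transposes are generically
nonsingular, and their ranges carry no information.

There is related work on random real tensors. Dual certificates for decompositions of cubic
tensors are constructed in \cite{LPST,KP}. Kivva and Potechin \cite{KP} prove that a relaxation
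of degree four is exact up to length $n^{3/2}/\operatorname{polylog}n$. The recent paper \cite{TD}
decomposes tensors beyond the spectral threshold by rounding solutions of higher degree
relaxations to sign vectors. A flat truncation requires more than a successful rounding: the
solution of the relaxation must itself be the moment vector of a measure.

\subsection{Contributions}

Suppose that all $n_j$ are comparable to $n$, and that $u_1,\ldots,u_r$ are independent and
uniformly distributed on $\bS$. We obtain two results.

First, for $r\le n^{2m-1}/(\log n)^c$, the algorithm of \cite{DNY} stops with high probability
by the order
\[
(\log n)^c\,(1+r/n^m)^{1/(m-1)}
\]
and returns \eqref{eq:H}; see Theorem~\ref{thm:main}. No condition is placed on the weights, the
objective or the dual problem. For example, if $m=2$ and $r=n^{2+a}$ with $0\le a<1$, the order
is $n^a$ up to logarithms. The semidefinite program then has subexponential size, and it has
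quasipolynomial size if $r\le M\operatorname{polylog}n$. To our knowledge, this is the first bound
on the stopping order in the range $r\gg M$. The exponent $2m-1$ cannot be increased
(Proposition~\ref{prop:sharp}).

Second, the same tensors have psd rank $r$ and only one psd decomposition
(Corollary~\ref{cor:psd}). The flattening criterion of \cite[Lemma~4.1]{DNY} can only determine
psd ranks of size $O(n^{2m-2})$.

The proof constructs a Hermitian form with prescribed values and gradients at the $u_t$, as in
super-resolution \cite{CFG,LPST}. We add one point at a time, in such a way that the partial
forms are a martingale. Operators on symmetric powers then give sum of squares bounds for this
form. Such operators, and the resulting trade between degree and accuracy, come from work on
random tensors \cite{BGL,WEM,Has}. A deterministic criterion turns these bounds into exactness.

Section~\ref{sec:pre} recalls the relaxations and some probabilistic tools.
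Section~\ref{sec:fin} states the main theorem and proves the criterion.
Sections~\ref{sec:cons} and~\ref{sec:sos} construct the form and verify the criterion.
Section~\ref{sec:psd} treats psd decompositions, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We fix $m\ge2$ and $b\ge1$, assume $n\le n_j\le bn$, and take $n$ large. The letter $C$ denotes
constants depending only on $m$ and $b$. We write $A\lesssim B$ if $A\le(\log n)^aB$ for large $n$,
with $a$ depending only on $m$. An event holds \emph{with overwhelming probability} (w.o.p.) if
its complement has probability $O(n^{-A})$ for every fixed $A$, uniformly in the other parameters.
The Euclidean or Frobenius norm is $|\cdot|$, and the operator norm is $\|\cdot\|$. The orthogonal
projector onto the symmetric part of a Kronecker power is $\Sym$.

\subsection{Moment relaxations and sums of squares}

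Changing the phases of the $z_j$ does not change $[z]_\oh$. So we may take the first entry of $z_j$
real and nonnegative. The remaining real coordinates, starting with that entry, form a vector
$x_j\in\R^{2n_j-1}$. The point $x=(x_1,\ldots,x_m)$ ranges over
\[
K=\{x:\ |x_j|=1,\ (x_j)_1\ge0,\ j=1,\ldots,m\}.
\]
We identify a moment vector of degree $2k$ with a linear functional $L$ on $\R[x]_{2k}$, extended
$\C$-linearly. For $F\in\R[x]_{2m}$, the relaxation of order $k$ in \cite{DNY} is
\begin{equation}\label{eq:sdp}
\left\{\begin{array}{cll}
\min&L(F)\\
\text{s.t.}&L([z]_\oh)=\cH,\\
&L\big((|x_j|^2-1)f\big)=0&(f\in\R[x]_{2k-2},\ 1\le j\le m),\\
&L(f^2)\ge0&(f\in\R[x]_k),\\
&L\big((x_j)_1f^2\big)\ge0&(f\in\R[x]_{k-1},\ 1\le j\le m).
\end{array}\right.
\end{equation}
Let $M_d(L)$ be the matrix of the form $(f,g)\mapsto L(fg)$ on $\R[x]_d$. The algorithm
\cite[Algorithm~3.2]{DNY} increases $k$ until \eqref{eq:sdp} is infeasible or the computed
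minimizer satisfies
\begin{equation}\label{eq:flat}
\rank M_{d-1}(L)=\rank M_d(L)\quad\text{for some }d\le k.
\end{equation}
For feasible $L$, let $\cZ$ be the space of complex polynomials $f$ of degree at most $k$ with
$L(|f|^2)=0$. Since $L(|x|^2|f|^2)=mL(|f|^2)$ for $\deg f<k$, the space $\cZ$ is closed under
multiplication by polynomials, as long as the degree stays at most $k$. Hence \eqref{eq:flat}
implies $\rank M_k(L)=\rank M_{d-1}(L)$. By \cite{CF}, $L$ is then given by a finitely atomic
measure on $K$, and the algorithm returns the corresponding positive decomposition.

For real valued polynomials $f,g$ in $z,\overline z$, we write $f\sle g$ if $g-f$ agrees on $\bS$
with a sum $\sum_i|p_i|^2$. The \emph{degree} of this inequality is the least $k$ for which one
can take $\deg p_i\le k$ and $\deg f,\deg g\le2k$. A polynomial of degree at most $2k$ that
vanishes when all $|x_j|=1$ is a combination of the $|x_j|^2-1$ within degree $2k$, by division.
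Therefore an inequality of degree at most $k$ gives $L(f)\le L(g)$.

Such inequalities can be added, and multiplied by sums of squares. They include the
Cauchy--Schwarz inequality and constant matrix inequalities evaluated at polynomial vectors. If
$0\sle f\sle1$ and $p\ge0$ on $[0,1]$, then $p(f)\sge0$ by the Markov--Luk\'acs theorem.

Given $u_1,\ldots,u_r\in\bS$, define
\[
a_t^j=|(u_t^j)^*z_j|^2,\qquad a_t=\frac1m\sum_ja_t^j,\qquad
\kappa_t=\prod_ja_t^j,\qquad \delta_t=1-\kappa_t .
\]
We have $0\sle a_t^j\sle1$. Telescoping gives
\begin{equation}\label{eq:basic}
1-a_t^j\sle\delta_t\sle\sum_i(1-a_t^i),\qquad 1-\kappa_t^l\sle l\delta_t\quad(l\ge1).
\end{equation}

\subsection{Probabilistic tools}

We use four standard facts.

(P1) \emph{The matrix Freedman inequality} \cite{Tr11}. Let $X_t$ be martingale differences of
size $d_1\times d_2$ with $\|X_t\|\le\beta$. If both predictable quadratic variations have norm at
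most $v$, then some partial sum has norm at least $x$ with probability at most
$(d_1+d_2)\exp(-x^2/(2v+2\beta x/3))$. Suppose that the sizes, the number of steps, $\beta^{-1}$ and
the norms $\|X_t\|$ are $n^{O(1)}$, and that $\|X_t\|\le\beta$ holds only w.o.p. Truncation then bounds
all partial sums by $C(\sqrt v+\beta)\log^2n$ w.o.p. If the $X_t$ are obtained by centering psd
matrices of norm at most $\beta$ w.o.p., whose conditional means sum to at most $\mu I$, one can
take $v=\beta\mu$.

(P2) \emph{Independent sums} \cite{Tr12}. If $X_1,\ldots,X_r$ are independent Hermitian
$d\times d$ matrices with $\E e^{\beta X_s}\preceq e^aI$, then
$\Pr(\lambda_{\max}(\sum X_s)\ge x)\le de^{ra-\beta x}$. A Gaussian series $\sum\gamma_aA_a$
of size $d_1\times d_2$ with $\|\sum A_aA_a^*\|,\|\sum A_a^*A_a\|\le v$ has expected norm at most
$\sqrt{2v\log(d_1+d_2)}$.

(P3) \emph{Homogeneous Hermite chaoses of fixed degree.} They satisfy hypercontractivity, also
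with values in a Hilbert space, and the product formula \cite{Jan}. The latter bounds the variance
of an inner product of two chaoses by a constant times the sum of the squared norms of the
incomplete contractions of their coefficient tensors. The norm of a matrix valued chaos of
size $n^{O(1)}$ is w.o.p.\ $\lesssim$ the largest operator norm of a flattening of its coefficient
tensor that separates the row index from the column index. This follows from decoupling
\cite{dlPG} and the iterated noncommutative Khintchine inequality \cite{HP}.

(P4) \emph{Talagrand's comparison theorem} \cite[Sections~8.5 and~8.6]{Ver}. Call a random vector $R$
\emph{$s$-subgaussian} if $\E e^{\langle p,R\rangle}\le e^{s^2|p|^2/2}$ for all $p$. Let $G$ be
standard Gaussian, and let $\Psi$ be a seminorm with $\Psi\le2|\cdot|$. Then
$\Psi(R)\le Cs(\E\Psi(G)+x)$ with probability at least $1-2e^{-x^2}$.

\section{Finite convergence at an explicit order}\label{sec:fin}

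\subsection{The main theorem}

Let $v_t\in K$ be the point corresponding to $u_t$.

\begin{theorem}\label{thm:main}
There is a constant $c=c(m)$ with the following property. Let $r\le n^{2m-1}/(\log n)^c$, and let
$u_1,\ldots,u_r$ be independent and uniform on $\bS$. With overwhelming probability, for all weights
$\lambda_t>0$ in \eqref{eq:H} and all
\[
k\ge(\log n)^c\,(1+r/n^m)^{1/(m-1)},
\]
the only feasible point of \eqref{eq:sdp} is $L(f)=\sum_t\lambda_tf(v_t)$, and it satisfies
\eqref{eq:flat}. Hence, for every objective $F$, the algorithm stops no later than at the first
such order and returns \eqref{eq:H}.
\end{theorem}

The proof is completed in Section~\ref{sec:proof}.

\subsection{A criterion for exactness}

In this subsection the points are deterministic. We assume that $r\le n^{2m}$, that the $[u_t]_\oh$
are linearly independent, that each $u_t^j$ has a positive first entry, and that
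\begin{equation}\label{eq:inc}
|(u_s^j)^*u_t^j|\le n^{-1/3}\qquad(s\ne t,\ 1\le j\le m).
\end{equation}
For an integer $\ell$, put $Z=\hat z^{\boxtimes\ell}$ and $U_t=\hat u_t^{\boxtimes\ell}$. Let
$\sigma(z)$ be the squared distance from $Z$ to the span of the $U_t$. The Gram matrix
$\Gamma=(U_s^*U_t)$ satisfies
\begin{equation}\label{eq:gram}
|\Gamma_{st}|\le n^{-\ell/3}\quad(s\ne t),\qquad\|\Gamma-I\|\le rn^{-\ell/3}.
\end{equation}

\begin{theorem}\label{thm:crit}
Let $B\ge1$ and $\ell\ge72mB$. Let $W(z)=\hat z^*\mathbf W\hat z$ be a Hermitian form with
$|\mathbf W|\le n^{2m}$ and $W(u_t)=0$ for all $t$. Suppose that the inequalities
\begin{align}
W&\sge\tfrac12\delta_t-B\delta_t^2\qquad(1\le t\le r),\label{eq:loc}\\
W&\sge\frac{\sigma}{2m\ell}-\frac1{16m\ell}\label{eq:glob}
\end{align}
have degree at most $k_1$. If $n\ge C$ and $k\ge k_1+C\ell$, then for all positive weights the only
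feasible point of \eqref{eq:sdp} is $L(f)=\sum_t\lambda_tf(v_t)$. It satisfies \eqref{eq:flat} with
$d=2m\ell+1$.
\end{theorem}

\begin{proof}
Let $L$ be feasible. Write $Z=\sum_tc_tU_t+Z_\perp$, with $Z_\perp$ orthogonal to all $U_t$. Then
$\sigma=|Z_\perp|^2$ and $c_t=\tilde U_t^*Z$, where the dual basis satisfies
$|\tilde U_t-U_t|\le4rn^{-\ell/3}$. On $\bS$ we have
\begin{equation}\label{eq:one}
1=\sigma+\sum_{s,t}\Gamma_{st}\overline c_sc_t.
\end{equation}
Put $\Phi=\sum_t|c_t|^2\delta_t$, $A=L(\Phi)$ and $S=L(\sigma^2)/\ell$. We first show that
$A=S=0$. The inequalities in Steps 1--3 have degree at most $C\ell$.

\emph{Step 1.} We have $1-\sigma\sle2\sum_t|c_t|^2$, and
$\sigma\sle1-\kappa_t^\ell\sle\ell\delta_t$ for each $t$. Thus $\sigma-\sigma^2\sle2\ell\Phi$, and
\begin{equation}\label{eq:s1}
L(\sigma)\le\ell(S+2A).
\end{equation}

\emph{Step 2.} Let $\Theta_t=I-\hat u_t\hat u_t^*$. Let $\mathcal A$ be the operator on
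$(\C^M)^{\boxtimes(\ell+2)}$ with block rows
$(\tilde U_t^*\boxtimes\Theta_t\boxtimes\Theta_t)\Sym$. It annihilates every
$\hat u_s^{\boxtimes(\ell+2)}$, and
\[
|\mathcal A\hat z^{\boxtimes(\ell+2)}|^2=\sum_t|c_t|^2\delta_t^2.
\]
Replacing each $\tilde U_t$ by $U_t$ changes $\mathcal A$ by at most $4r^{3/2}n^{-\ell/3}$ in norm.
After this replacement, expand $\Sym$ in the $(s,t)$ block of $\mathcal A\mathcal A^*$ as an average
of permutations. If $s=t$, only the permutations preserving the last two positions as a set
contribute. So this block has norm at most $\binom{\ell+2}2^{-1}$. If $s\ne t$, each term contains
at least $\ell-2$ factors $\hat u_s^*\hat u_t$, and the block has norm at most $n^{-(\ell-2)/3}$.
Hence $\|\mathcal A\|^2\le3/\ell^2$.

Modulo the kernel of $\mathcal A$, the vector $\hat z^{\boxtimes(\ell+2)}$ equals
\[
Z_\perp\boxtimes\hat z^{\boxtimes2}
+\sum_tc_tU_t\boxtimes\big(\hat z^{\boxtimes2}-(\hat u_t^*\hat z)^2\hat u_t^{\boxtimes2}\big).
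\]
The squared norm of this vector is
$\sle\sigma+2\sum_t|c_t|^2(1-\kappa_t^2)\sle\sigma+4\Phi$. By \eqref{eq:s1},
\begin{equation}\label{eq:s2}
\sum_tL(|c_t|^2\delta_t^2)\le\frac3{\ell^2}\big(L(\sigma)+4A\big)\le\frac9\ell(S+A).
\end{equation}

\emph{Step 3.} A Hermitian form $f=\hat z^*\mathbf F\hat z$ with $f(u_t)=0$ equals
$\langle\mathbf F,\hat z\hat z^*-\hat u_t\hat u_t^*\rangle$. Hence
$f^2\sle2|\mathbf F|^2\delta_t$. For $s\ne t$, let
$f=(\kappa_t-\kappa_t(u_s))/(1-\kappa_t(u_s))$. On $\bS$, both $f$ and $1-f$ are Hermitian forms
with matrices of norm at most $n^{2m}$. They vanish at $u_s$ and $u_t$, respectively. Apply the
Cauchy--Schwarz inequality to
\[
\overline c_sc_tW=\overline{(c_sf)}\,(c_tW)+\overline{(c_sW)}\,\big(c_t(1-f)\big).
\]
This gives $|L(\overline c_sc_tW)|\le2n^{4m}L(|c_s|^2\delta_s+|c_t|^2\delta_t)$, and therefore
\begin{equation}\label{eq:s3}
\sum_{s\ne t}|\Gamma_{st}L(\overline c_sc_tW)|\le4rn^{4m-\ell/3}A\le\frac A{8m}.
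\end{equation}

\emph{Step 4.} The first constraint of \eqref{eq:sdp} gives $L(W)=\sum_t\lambda_tW(u_t)=0$.
Multiply \eqref{eq:one} by $W$. Use \eqref{eq:glob} for the term $\sigma W$ and \eqref{eq:loc} for
the terms $|c_t|^2W$. With \eqref{eq:s1}--\eqref{eq:s3}, we get
\[
0\ge\frac S{2m}-\frac{S+2A}{16m}+\frac A2-\frac{9B}\ell(S+A)-\frac A{8m}\ge\frac{S+A}{8m}.
\]
So $A=S=0$, and $L(\sigma)=0$ by \eqref{eq:s1}.

\emph{Step 5.} Fix $t$ and $j$. Since $|z_jz_j^*-u_t^j(u_t^j)^*|^2\sle2\delta_t$, the entries of
$c_t(z_jz_j^*-u_t^j(u_t^j)^*)$ lie in $\cZ$. Let $g=(x_j)_1$ and $\alpha=(u_t^j)_1>0$. The first
diagonal entry gives
\[
0=L\big(|c_t|^2(g-\alpha)^2(g+\alpha)\big)\ge\alpha L\big(|c_t|^2(g-\alpha)^2\big),
\]
by the last constraint of \eqref{eq:sdp}. Thus $c_t(g-\alpha)\in\cZ$. The first column now shows
that $c_t(z_j-u_t^j)$ has entries in $\cZ$. The same then holds for $c_t(x-v_t)$.

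Put $\pi_t=c_tZ^*U_t$. This polynomial has degree at most $2m\ell$, equals $1$ at $v_t$, and
vanishes at the other $v_s$. The entries of $Z_\perp$ lie in $\cZ$, so $1-\sum_t\pi_t\in\cZ$. The
entries of $\pi_t(x-v_t)$ also lie in $\cZ$. By induction on the degree,
$f-\sum_tf(v_t)\pi_t\in\cZ$ whenever $\deg f\le k$. Applying this to $f$, $f'$ and $\pi_s\pi_t$ gives
\[
L(ff')=\sum_tL(\pi_t)f(v_t)f'(v_t)\qquad(\deg f,\deg f'\le k).
\]
In particular $\cH=\sum_tL(\pi_t)[u_t]_\oh$, so $L(\pi_t)=\lambda_t$. Finally, the polynomials
$\re\pi_t$ show that $\rank M_d(L)=r$ for $2m\ell\le d\le k$.
\end{proof}

\section{An interpolating Hermitian form}\label{sec:cons}

From now on the $u_t$ are independent and uniform. Let $\Lambda=(\log n)^{c_0}$. The exponent
$c_0=c_0(m)$ is chosen last, and the exponents hidden in $\lesssim$ do not depend on it. Let $k_0$
be an integer with
\begin{equation}\label{eq:par}
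\Lambda\le k_0\le n/\Lambda,\qquad r\le n^mk_0^{m-1}/\Lambda.
\end{equation}

\subsection{Tangent spaces}

Let $V_j$ be the Euclidean space of traceless Hermitian $n_j\times n_j$ matrices. The space
$V=V_1\otimes\cdots\otimes V_m$ has dimension $D=\prod_j(n_j^2-1)$. For $z\in\bS$ and $q\in V$, put
\[
\varphi_j=\frac{z_jz_j^*-I/n_j}{\sqrt{1-1/n_j}},\qquad
\varphi(z)=\varphi_1\otimes\cdots\otimes\varphi_m,\qquad q(z)=\langle q,\varphi(z)\rangle.
\]
The vector $\varphi(z)$ has norm one. Since $q$ has vanishing partial traces, $q(z)$ is a Hermitian
form in $\hat z$. We also view it as a multilinear form whose $2m$ \emph{slots} receive
$z_1,\ldots,z_m,\overline z_1,\ldots,\overline z_m$. Its coefficient tensor has norm at most
$2|q|$. Let $\fl q$ be $n^{1-m}$ times the largest operator norm of a flattening of this tensor with
both sides nonempty. Then $|q|\le Cn^{m-1/2}\fl q$.

Let $T(z)$ be the span of $\varphi(z)$ and its first derivatives along $\bS$. It has dimension
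$\nu=1+2\sum_j(n_j-1)$. Let $\Pi(z)$ be the orthogonal projector onto $T(z)$. If $q_j\in V_j$ is the
contraction of $q$ with all $\varphi_l$, $l\ne j$, then
\begin{equation}\label{eq:Pi}
\Pi(z)q=q(z)\varphi(z)+\sum_j\varphi_1\otimes\cdots\otimes(\xi_jz_j^*+z_j\xi_j^*)\otimes\cdots
\otimes\varphi_m,
\end{equation}
where $\xi_j=(I-z_jz_j^*)q_jz_j$. For uniform $z$, Schur's lemma in each factor gives
\[
\E\varphi=0,\qquad\E\varphi\varphi^T=I/D,\qquad\E\Pi=\rho I,\qquad\rho:=\nu/D.
\]
The number $\rho$ is of order $n^{1-2m}$. Put $\eps=\rho n^mk_0^{m-1}/\Lambda$. By \eqref{eq:par},
\begin{equation}\label{eq:eps}
r\rho\le\eps,\qquad r/D\le\eps/n,\qquad n^{1-m}/C\le\eps\le C\Lambda^{-1}(k_0/n)^{m-1}.
\end{equation}

\begin{lemma}\label{lem:one}
Let $p,q\in V$ be fixed, and let $z$ be uniform on $\bS$.
\begin{enumerate}
\item[(i)] $|\Pi(z)p|\lesssim\sqrt\rho\,|p|$ w.o.p.
\item[(ii)] The derivative of $z\mapsto\Pi(z)q$ has operator norm $\lesssim\fl q$ w.o.p.
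\item[(iii)] $\Var\langle p,\Pi(z)q\rangle\le C|p|^2\fl q^2/D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z_j=g_j/|g_j|$ with independent standard Gaussian vectors $g_j$. W.o.p., each $|g_j|^2$ is of
order $n$. Inserting the $g_j$ and $\overline g_j$ into any set of slots of $p$ or $q$ gives a
homogeneous Hermite chaos, because the partial traces vanish. Passing to real coordinates and
symmetrizing increases the largest flattening norm by at most a constant factor. So (P3) applies.

(i) By \eqref{eq:Pi}, $|\Pi p|^2\le C\sum_j|p_jz_j|^2$. Also $\E|p_jz_j|^2\le C\rho|p|^2$. The claim
follows by hypercontractivity.

(ii) By \eqref{eq:Pi}, the derivative is bounded by a constant times the largest norm of a matrix
obtained by inserting $z$ into all but two slots of $q$. By (P3), such a matrix has norm
$\lesssim\fl q$ w.o.p.

(iii) By \eqref{eq:Pi}, $\langle p,\Pi q\rangle$ is a combination, with bounded coefficients, of
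$p(z)q(z)$ and the functions $f_j(z)=\re\langle p_jz_j,q_jz_j\rangle$. Hypercontractivity gives
$\E p(z)^2q(z)^2\le C|p|^2|q|^2/D^2$, which is small enough. Each incomplete contraction in the product
formula for $f_j(g)$ is a flattening of $p$ times a flattening of $q$ with both sides nonempty. Hence
$\Var f_j(g)\le C|p|^2n^{2m-2}\fl q^2$. Since $f_j$ is multihomogeneous of total degree $4m-2$, we have
$\E[f_j(g)\mid z]=\gamma f_j(z)$ with $\gamma\ge n^{2m-1}/C$. Thus
$\Var f_j(z)\le\gamma^{-2}\Var f_j(g)$, which proves the claim.
\end{proof}

Write $\Pi_t=\Pi(u_t)$. Let $P_t$ be the orthogonal projector onto
$(T(u_1)+\cdots+T(u_t))^\perp$, with $P_0=I$. Put $\theta_t=1-t\rho$ and
$\zeta=\min\{\eps,\sqrt{\eps/n}\}$.

\begin{lemma}\label{lem:gs}
W.o.p., for all $t\le r$,
\begin{equation}\label{eq:gs}
\|\Pi_tP_{t-1}\Pi_t-\theta_{t-1}\Pi_t\|\le\zeta.
\end{equation}
\end{lemma}

\begin{proof}
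Fix $t$ and condition on $u_t$. For $s<t$, let $A_s=\Pi_tP_s\Pi_t$ and
$Y_s=\Pi_tP_{s-1}\Pi_sP_{s-1}\Pi_t$. Given $u_1,\ldots,u_{s-1}$, the mean of $Y_s$ is $\rho A_{s-1}$.
Apply Lemma~\ref{lem:one}(i) to the images under $P_{s-1}$ of an orthonormal basis of $T(u_t)$. It gives
$\|Y_s\|\le\operatorname{tr}Y_s\lesssim n^{2-2m}$ w.o.p. By (P1) and \eqref{eq:eps}, the sum
\[
\mathcal M_t=\sum_{s<t}\frac{Y_s-\rho A_{s-1}}{\theta_s\theta_{s-1}}
\]
has norm $\lesssim n^{1-m}\sqrt\eps\lesssim\zeta/\sqrt n$. So w.o.p.\ $\|\mathcal M_t\|\le\zeta/2$
for all $t$.

On this event we use induction on $t$. For $s<t$, let $S_s$ be the inverse of $\Pi_sP_{s-1}\Pi_s$ on
$T(u_s)$, extended by zero. Then $\|S_s-\Pi_s/\theta_{s-1}\|\le2\zeta$ and
$P_{s-1}-P_s=P_{s-1}S_sP_{s-1}$. Hence $A_{s-1}-A_s=Y_s/\theta_{s-1}+E_s$ with
$\pm E_s\preceq2\zeta Y_s$. It follows that
\[
\frac{A_s}{\theta_s}-\frac{A_{s-1}}{\theta_{s-1}}
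=-\frac{Y_s-\rho A_{s-1}}{\theta_s\theta_{s-1}}-\frac{E_s}{\theta_s}.
\]
Summing over $s<t$ gives
$\|A_{t-1}/\theta_{t-1}-\Pi_t\|\le\zeta/2+2\zeta(\zeta/2+2\eps)\le\zeta$.
\end{proof}

\subsection{The martingale construction}

The condition $\Pi_tq=\varphi(u_t)$ says that $q(z)$ has value one and gradient zero at $u_t$. The
sum $\sum_t\varphi(u_t)$ nearly meets these conditions. We correct it by a vector that can be
controlled in every fixed seminorm.

\begin{proposition}\label{prop:q}
There are random vectors $q,R\in V$ such that $R$ is $s$-subgaussian with $s\lesssim\sqrt{\eps/n}$
and, w.o.p.,
\[
\Pi_tq=\varphi(u_t)\quad(1\le t\le r),\qquad|q|\le n^m,\qquad
\Big|q-\sum_t\varphi(u_t)-R\Big|\le\frac1n.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the increments.} Set $q^{(0)}=0$, $q^{(t)}=q^{(t-1)}+\Delta_t$ and $q=q^{(r)}$. Call
step $t$ \emph{active} if $\fl{q^{(t-1)}}\le\eta:=\sqrt\eps\log^3n$. At an inactive step, put
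$\Delta_t=\varphi(u_t)$.

At an active step, write $P=P_{t-1}$, $\theta=\theta_{t-1}$ and $q'=q^{(t-1)}$. Expectations now refer
to a uniform $z$, with the past fixed. Note that $\sqrt\rho\,|q'|\le C\eta$. If
$\|\Pi P\Pi-\theta\Pi\|\le\zeta$ and $|\Pi q'|\le1$ at $z$, let $S(z)$ be the inverse of $\Pi P\Pi$ on
$T(z)$, extended by zero. Otherwise let $S(z)=\Pi/\theta$. In both cases $S=\Pi S\Pi$,
$\|S-\Pi/\theta\|\le2\zeta$ and $0\preceq S\preceq2\Pi$. For large $c_0$, Lemmas~\ref{lem:one}(i)
and~\ref{lem:gs} show that w.o.p.\ the first case occurs at $z=u_t$ in every active step.

Since $\|\E S\|\le2\rho$, we can define
\[
\omega=-(I-P(\E S)P)^{-1}P\,\E[S(\varphi-q')].
\]
This vector lies in the range of $P$. For unit $p$ we have
$|\E\langle p,S(\varphi-q')\rangle|\le2\E|\Pi p||\Pi(\varphi-q')|\le C\sqrt\rho$, so
$|\omega|\le C\sqrt\rho$. Put
\[
\Delta_t=\omega+PS(u_t)\big(\varphi(u_t)-q'-\omega\big).
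\]
By the choice of $\omega$, the conditional mean of $\Delta_t$ is zero. In the first case above,
$\Pi_tq^{(t)}=\varphi(u_t)$. Also $\Pi_s\Delta_t=0$ for $s<t$, so earlier conditions are preserved.

\emph{Step 2: all steps are active.} At an active step, define
\begin{align*}
e_t(z)&=(P/\theta-I)\varphi(z)-P(\Pi(z)-\rho I)q'/\theta,\\
f_t(z)&=P\big[(S(z)-\Pi(z)/\theta)(\varphi(z)-q')-S(z)\omega\big].
\end{align*}
At an inactive step, let $e_t=f_t=0$. Then $\E e_t=0$ and
\begin{equation}\label{eq:split}
\Delta_t=\varphi(u_t)+e_t(u_t)+\big(f_t(u_t)-\E f_t\big),
\end{equation}
since the two sides differ by a constant and both have mean zero. For every $p\in V$,
\begin{equation}\label{eq:ef}
\E\langle p,e_t\rangle^2\le C|p|^2/D,\qquad
|\langle p,f_t(z)\rangle|\le C\sqrt{\eps/n}\,|\Pi(z)P_{t-1}p|.
\end{equation}
The first bound follows from Lemma~\ref{lem:one}(iii). The second uses
$\zeta+\sqrt\rho\le C\sqrt{\eps/n}$, and the fact that $S=\Pi/\theta$ when $|\Pi q'|>1$.

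The conditional covariance of $\Delta_t$ is therefore at most $(C/D)I$. Each side of a flattening has
dimension at most $Cn^{2m-1}$. So the predictable quadratic variations of each flattening of the
martingale $q^{(t)}$ are at most $Crn^{2m-1}/D\le C\eps n^{2m-2}$. Moreover $|\Delta_t|\le Cn^m$ always,
and $|\Delta_t|\le C$ w.o.p. By (P1), w.o.p.\ $\fl{q^{(t)}}\le C\sqrt\eps\log^2n\le\eta$ for all $t$.
Thus all steps are active, and the first two assertions hold.

\emph{Step 3: the terms $f_t$.} Let $X_t=\langle p,f_t(u_t)-\E f_t\rangle$, and let $V_t'$ be its
conditional variance. Since $\Pi_tP_t=0$,
\[
\sum_t|\Pi_tP_{t-1}p|^2\le\sum_t|(P_{t-1}-P_t)p|^2\le|p|^2.
\]
Together with \eqref{eq:ef} and $r\rho\le1$, this gives the deterministic bound
$\sum_t(X_t^2+V_t')\le C(\eps/n)|p|^2$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that the partial
products of $\exp(X_t-X_t^2/2-V_t'/2)$ form a supermartingale. Hence $\sum_t(f_t(u_t)-\E f_t)$ is
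$C\sqrt{\eps/n}$-subgaussian.

\emph{Step 4: the terms $e_t$.} We apply the Gaussian rotation of Maurey and Pisier \cite{Pis} to each
increment. Let $u_t$ be the blockwise normalization of a standard Gaussian vector $g_t$, and regard
$e_t$ as a function of $g_t$. Let $g_t'$ be independent copies. For $0\le\vartheta\le\pi/2$, put
\[
g_t^\vartheta=g_t\sin\vartheta+g_t'\cos\vartheta,\qquad
\dot g_t^\vartheta=g_t\cos\vartheta-g_t'\sin\vartheta.
\]
Let $J_t$ be the derivative of $e_t$ at $g_t^\vartheta$, and let
$Y_\vartheta=\sum_tJ_t\dot g_t^\vartheta$. The function $e_t$ is still the one determined by
$g_1,\ldots,g_{t-1}$. Since it has mean zero,
\begin{equation}\label{eq:rot}
\sum_te_t(u_t)=\E\Big[\int_0^{\pi/2}Y_\vartheta\,d\vartheta\ \Big|\ g_1,\ldots,g_r\Big].
\end{equation}

Fix $\vartheta$. The vectors $g_t^\vartheta$ and $\dot g_t^\vartheta$ are independent standard
Gaussians, independent of all $g_s,g_s'$ with $s<t$. So Lemmas~\ref{lem:one} and~\ref{lem:gs} apply
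with $g_t^\vartheta$ in place of $g_t$. The derivatives of $\varphi$ lie in $T(z)$, and \eqref{eq:gs}
gives $\|(P/\theta-I)\Pi\|\le C\sqrt\eps$. With Lemma~\ref{lem:one}(ii), we get
$\|J_t\|\lesssim\sqrt{\eps/n}$ w.o.p. The factor $n^{-1/2}$ comes from the normalization.

A polynomial $f$ of bounded degree on $\bS$ satisfies $\E|\nabla f|^2\le Cn\Var f$, by expansion in
spherical harmonics. So \eqref{eq:ef} bounds the conditional mean of $J_tJ_t^T$ by $(C/D)I$. Apply (P1)
to the truncated matrices $J_tJ_t^T$. Since $r/D\le\eps/n$, there is a number
$s_0\lesssim\sqrt{\eps/n}$ with $\|\sum_tJ_tJ_t^T\|\le s_0^2$ w.o.p.

Let $Y_\vartheta'$ be the part of $Y_\vartheta$ over those $t$ with
$\|\sum_{s\le t}J_sJ_s^T\|\le s_0^2$. This condition is known before $\dot g_t^\vartheta$ is revealed,
so $Y_\vartheta'$ is $s_0$-subgaussian. It equals $Y_\vartheta$ w.o.p., and
$\E|Y_\vartheta-Y_\vartheta'|^2\le Cr$. Hence $\E|Y_\vartheta-Y_\vartheta'|=O(n^{-A})$ for every $A$,
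uniformly in $\vartheta$. Replace $Y_\vartheta$ by $Y_\vartheta'$ in \eqref{eq:rot}. The resulting
vector is $(\pi s_0/2)$-subgaussian by Jensen's inequality. By Markov's inequality, it is w.o.p.\ within
$1/n$ of $\sum_te_t(u_t)$. Let $R$ be its sum with the vector of Step~3. Then \eqref{eq:split} finishes
the proof.
\end{proof}

\section{Sum of squares bounds}\label{sec:sos}

We show that $W=1-q(z)$ satisfies \eqref{eq:loc} and \eqref{eq:glob} in degree $Ck_0$.
Write $\phi_t=\varphi(u_t)$. The corresponding form is
\begin{equation}\label{eq:phi}
\phi_t(z)=\prod_j\Big(a_t^j-\frac{1-a_t^j}{n_j-1}\Big).
\end{equation}
Condition \eqref{eq:inc} holds w.o.p., since each of its inequalities fails with probability at most
$(1-n^{-2/3})^{n-1}$.

\subsection{Operators on symmetric powers}

A \emph{pattern} is a set $\pi$ of $d\ge2$ slots. Let $E=\C^{n_1}\oplus\cdots\oplus\C^{n_m}$. For
$p\in V$, $u\in\bS$ and $y\in E$, let $p_{\pi,u}(y)$ be the value of $p$ with $y$ in the slots of $\pi$
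and $u$ in the others.

Split $\pi$ into $i=\lceil d/2\rceil$ left slots and $i'=\lfloor d/2\rfloor$ right slots. If both slots
of a factor belong to $\pi$, put the conjugate one on the left and the other on the right. By
conjugating some blocks of $y$, we get a vector $\tilde y$ and a matrix $T$ with
\[
p_{\pi,u}(y)=(\tilde y^{\boxtimes i})^*\,T\,\tilde y^{\boxtimes i'}.
\]
Each position of the Kronecker powers reads the block of one slot, and $T$ is zero elsewhere. The
matrix $T$ is linear in $p$, and $|T|\le2|p|$. For $0\le N\le k_0$, define
\[
\cK_N(p;\pi,u)=\Sym\,(T\boxtimes I^{\boxtimes N})\,\Sym.
\]
It maps the $(N+i')$th symmetric power of $E$ to the $(N+i)$th, and
\begin{equation}\label{eq:lift}
|y|^{2N}p_{\pi,u}(y)=(\tilde y^{\boxtimes(N+i)})^*\,\cK_N(p;\pi,u)\,\tilde y^{\boxtimes(N+i')}.
\end{equation}
Let $E_t=\{\tilde y:\ y_j\perp u_t^j\text{ for all }j\}$. Let $\cK_N^t(p;\pi)$ be the compression of
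$\cK_N(p;\pi,u_t)$ to the symmetric powers of $E_t$. For the pattern of all slots we have $\tilde y=y$,
the point $u$ plays no role, and we write $\cK_N(p)$.

Let $Q_s$ be the orthogonal projector of $E$ onto $\bigoplus_j\C u_s^j$. On a Kronecker power of $E$, let
$\cN_s$ be the sum of the copies of $Q_s$ acting on the individual positions. Its eigenvalues are
nonnegative integers. Finally, put
\[
\beta_N=\Lambda^{-1/2}\Big(\frac{k_0}{N+1}\Big)^{(i-1)/2}.
\]

\begin{lemma}\label{lem:lift}
Let $0<\tau<1$ satisfy $\tau k_0\ge\log^2n$. W.o.p., the following hold for all patterns, all $t$ and
all $N\le k_0$.
\begin{enumerate}
\item[(i)] $\sup_u\|\cK_N(q-\sum_s\phi_s;\pi,u)\|\lesssim\beta_N$.
\item[(ii)] $\|\sum_{s\ne t}\cK_N^t(\phi_s;\pi)\|\lesssim1+\beta_N$. If $d=2$, this norm is
$\lesssim n^{-1/3}+\beta_N$.
\item[(iii)] $\|\sum_s\cK_{k_0}(\phi_s)\mathbf1(\cN_s\le\tau k_0)\|\lesssim\tau+\Lambda^{-1/2}$.
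\end{enumerate}
\end{lemma}

\begin{proof}
Let $d_N$ be the dimension of the $N$th symmetric power of $E$. Tracing out $i$ positions from $\Sym$
on $N+i$ positions gives $(d_{N+i}/d_N)\Sym$. So, as $T$ runs through the matrix units,
$\sum\cK_N^*\cK_N=(d_{N+i}/d_N)I$. The sum $\sum\cK_N\cK_N^*$ is the same with $i'$ in place of $i$.
The map $p\mapsto T$ has norm at most $2$. Hence, as $p$ runs through an orthonormal basis of $V$,
both sums have norm at most
\[
v:=C\Big(\frac n{N+1}\Big)^i.
\]
We also have $\log d_{N+i}\le C(N+1)\log n$. Since $i\le m$, \eqref{eq:eps} gives
\begin{equation}\label{eq:beta}
(\eps/n)(N+1)v\le C\beta_N^2,\qquad\eps\le C\beta_N^2.
\end{equation}

(i) Let $\Psi(p)=\sup_u\|\cK_N(p;\pi,u)\|$. The operator is multilinear in the unit vectors inserted
outside $\pi$. So $\Psi$ is at most twice a maximum over $e^{Cn}$ fixed choices of these vectors. By
(P2) and Gaussian concentration, $\E\Psi(G)\lesssim\sqrt{(N+1)v}+\sqrt n$. The claim follows from
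(P4), Proposition~\ref{prop:q} and \eqref{eq:beta}.

(ii) and (iii). In (ii), condition on $u_t$ and work in $E_t$. Define $Q_s$ and $\cN_s$ there from the
projections of the blocks of $\tilde u_s$. Their directions are independent and uniform in spaces of
dimension at least $n-1$. In both cases $\E Q_s^{\boxtimes l}\preceq l!(n-1)^{-l}I$. Therefore, on at
most $N+m$ positions,
\begin{equation}\label{eq:tail}
\E\mathbf1(\cN_s\ge l)\preceq\E\binom{\cN_s}l\preceq\Big(\frac{N+m}{n-1}\Big)^lI\preceq e^{-2l}I.
\end{equation}

Let $X_s$ be $\cK_N^t(\phi_s;\pi)$ in (ii) and $\cK_{k_0}(\phi_s)$ in (iii). These operators are
independent, have mean zero and have norm at most $2$. Both $\E X_s^*X_s$ and $\E X_sX_s^*$ are at most
$(v/D)I$. The matrix $T$ of $\phi_s$ is a bounded scalar times a Kronecker product with the following
factors.
\begin{itemize}
\item A factor with one slot in $\pi$ contributes a column or row vector of norm at most one from the
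range of $Q_s$.
\item A factor with both slots in $\pi$ contributes $ww^*-I_j/n_j$. Here $w$ is such a vector, and
$I_j$ is the identity of the $j$th block.
\end{itemize}
Thus $X_s$ maps the eigenspace $\cN_s=l$ into the eigenspace $\cN_s=l+i-i'$. A symmetric unit vector
on $N'$ positions with $\cN_s=l$ has norm at most $(l/N')^{h/2}$ after $Q_s$ is applied to $h$ positions.
Expanding the product and using $1/n\le(l+1)/(N+1)$, we find
\[
\|X_s\mathbf1(\cN_s=l)\|\le C\Big(\frac{l+1}{N+1}\Big)^{d/2}.
\]
If $d=2$, some slot receives $u_t$. The scalar in $T$ is then at most $Cn^{-1/3}$ when \eqref{eq:inc}
holds for the pair $s,t$. In that case we multiply $X_s$ by the indicator of this event. In (iii) we
multiply $X_s$ by $\mathbf1(\cN_s\le\tau k_0)$. These truncations do not increase $X_s^*X_s$ or
$X_sX_s^*$. They leave a mean of norm $O(n^{-A})$ for every $A$, by \eqref{eq:tail} in the second case.
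We now have
\[
\|X_s\mathbf1(\cN_s=l)\|\le\frac{C\gamma(l+1)}{N+1}.
\]
Here $\gamma=1$ in general, $\gamma=n^{-1/3}$ if $d=2$, and $\gamma=\tau$ in (iii), where $d\ge4$.

Let $\tilde X_s$ be the Hermitian dilation of $X_s$, and let $0<\beta\le(N+1)/(C\gamma\log n)$. On the
block of $\tilde X_s$ with index $l$, we have $\beta\|\tilde X_s\|\le(l+1)/\log n$. Separate the
blocks with $l\le2m\log n$ from the others, and use \eqref{eq:tail} for the latter. This gives
\[
\E\tilde X_s^2e^{\beta(\tilde X_s^2)^{1/2}}\preceq C\,\E\tilde X_s^2+Cn^{-2m}I\preceq(Cv/D)I.
\]
Since $e^x\le1+x+x^2e^{|x|}$, it follows that
$\E e^{\beta\tilde X_s}\preceq\exp(\beta\|\E X_s\|+C\beta^2v/D)I$. Apply (P2) and optimize over the
permitted $\beta$. W.o.p.,
\[
\Big\|\sum_sX_s\Big\|\lesssim\gamma+\sqrt{(N+1)rv/D}\lesssim\gamma+\beta_N,
\]
by \eqref{eq:eps} and \eqref{eq:beta}. This proves (ii) and (iii).
\end{proof}

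\subsection{The local inequality}

\begin{lemma}\label{lem:loc}
There is a number $B$ with $1\le B\lesssim1$ such that, for $c_0$ large, \eqref{eq:loc} holds w.o.p.\ in
degree at most $Ck_0$.
\end{lemma}

\begin{proof}
Fix $t$ and let $p=q-\phi_t$. Write $z_j=\alpha_ju_t^j+y_j$ with $y_j\perp u_t^j$. Put
$h=|y|^2/m=1-a_t$. Then $0\sle h\sle\delta_t\sle1$. By multilinearity, $p(z)$ is the sum, over all sets
$\pi$ of slots, of the terms
\[
p_\pi=\re\big(\mu_\pi\,p_{\pi,u_t}(y)\big).
\]
Here $\mu_\pi$ is a monomial in the $\alpha_j,\overline\alpha_j$, so $|\mu_\pi|^2\sle1$. The terms with
at most one slot vanish, because $\Pi_tp=0$. If $d=2$, Lemma~\ref{lem:lift} gives
$\|\cK_0^t(p;\pi)\|\lesssim n^{-1/3}+\Lambda^{-1/2}$. Hence $p_\pi\sle o(1)\delta_t$ for $c_0$ large.

Let $d\ge3$, so that $i\ge2$ and $i'\ge1$. By Lemma~\ref{lem:lift}, there is $B_1\lesssim1$ with
$\|\cK_N^t(p;\pi)\|^2\le B_1(1+\beta_N^2)$ for all $N\le k_0$. For any $\gamma>0$, \eqref{eq:lift} and
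the Cauchy--Schwarz inequality give
\[
h^Np_\pi\sle Ch^N\big(\gamma h^{i'}+\gamma^{-1}B_1(1+\beta_N^2)h^i\big).
\]
Multiply by $\binom{k_0}N(1-h)^{k_0-N}$ and sum over $N$. The left side becomes $p_\pi$. On the right
side, use
\[
\binom{k_0}N\Big(\frac{k_0}{N+1}\Big)^{i-1}\le(i-1)!\binom{k_0+i-1}{N+i-1}.
\]
Together with the binomial theorem, this gives
\[
\sum_N\binom{k_0}N\beta_N^2h^{N+i-1}(1-h)^{k_0-N}\sle C/\Lambda.
\]
We conclude that
\[
p_\pi\sle C\gamma\delta_t+C\gamma^{-1}B_1(\delta_t^2+\delta_t/\Lambda).
\]
Choose $\gamma$ to be a small constant, and then $c_0$ large. Summing over $\pi$ gives
$p(z)\sle\delta_t/4+B\delta_t^2$ with $B\lesssim1$. By \eqref{eq:phi} and \eqref{eq:basic},
$1-\phi_t(z)\sge(1-C/n)\delta_t$. Since $W=1-\phi_t(z)-p(z)$, the lemma follows.
\end{proof}

\subsection{The global inequality}

Let $\ell=\lceil72mB\rceil$, with $B$ as in Lemma~\ref{lem:loc}. Then $\ell\lesssim1$, and
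$\ell\le k_0$ for $c_0$ large.

\begin{lemma}\label{lem:glob}
For $c_0$ large, \eqref{eq:glob} holds w.o.p.\ in degree at most $Ck_0$.
\end{lemma}

\begin{proof}
Let $\tau$ be a negative power of $\log n$, to be chosen below. Define the binomial tail
\[
\chi(a)=\sum_{l>\tau k_0-m}\binom{k_0}la^l(1-a)^{k_0-l},
\]
and put $\chi_t=\chi(a_t)$. Then $0\sle\chi_t\sle1$.

The vector $Y=(z/\sqrt m)^{\boxtimes(k_0+m)}$, with $z$ viewed in $E$, has norm one on $\bS$. By
\eqref{eq:lift}, $p(z)=m^mY^*\cK_{k_0}(p)Y$ for all $p\in V$. Consider
\[
m^mY^*\cK_{k_0}(\phi_t)\mathbf1(\cN_t>\tau k_0)Y,
\]
and expand the product \eqref{eq:phi} on the first $m$ positions. A term with $l$ factors $a_t^j$
contributes $l$ to $\cN_t$. It is therefore multiplied by the probability that a binomial variable with
parameters $k_0,a_t$ exceeds $\tau k_0-l$. So the displayed expression is $\sle(\kappa_t+C/n)\chi_t$.
Parts (i) and (iii) of Lemma~\ref{lem:lift} now give
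\begin{equation}\label{eq:g1}
q(z)\sle\sum_t(\kappa_t+C/n)\chi_t+\gamma,\qquad\gamma\lesssim\tau+\Lambda^{-1/2}.
\end{equation}
Choose first $\tau$ and then $c_0$ so that $\gamma\le1/(32m\ell)$ and $\tau k_0\ge\log^2n$.

Next we bound $H=\sum_t\chi_ta_t$ by an incoherence argument of the kind used in \cite{GM}. By
Chernoff's bound, $\chi(a)\le1/r$ for $a\le\tau/4$. So $\chi(a)\le4a\chi(a)/\tau+1/r$ on $[0,1]$, and
\begin{equation}\label{eq:g2}
\sum_t\chi_t\sle4H/\tau+1.
\end{equation}
For each $j$, the Cauchy--Schwarz inequality and \eqref{eq:inc} give
\[
\Big(\sum_t\chi_ta_t^j\Big)^2\sle\Big|\sum_t\chi_t\big((u_t^j)^*z_j\big)u_t^j\Big|^2
\sle\sum_t\chi_ta_t^j+n^{-1/3}\Big(\sum_t\chi_t\Big)^2.
\]
Averaging over $j$ and using \eqref{eq:g2}, we get $H^2\sle H+n^{-1/4}(H^2+1)$. Since $2H\sle H^2+1$,
it follows that
\begin{equation}\label{eq:g3}
H\sle1+Cn^{-1/4}.
\end{equation}

Because $m\ge2$, \eqref{eq:basic} implies
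\[
m(a_t-\kappa_t)=\sum_ja_t^j\Big(1-\prod_{l\ne j}a_t^l\Big)
\sge\kappa_t\sum_j(1-a_t^j)\sge\kappa_t\delta_t\sge\frac{\kappa_t-\kappa_t^\ell}\ell.
\]
Multiplying by $\chi_t$ and summing gives
$(m\ell+1)\sum_t\chi_t\kappa_t\sle m\ell H+\sum_t\kappa_t^\ell$. By \eqref{eq:gram},
$\sum_t\kappa_t^\ell\sle\|\Gamma\|(1-\sigma)\sle1-\sigma+1/n$. With \eqref{eq:g3}, we obtain
\[
\sum_t\chi_t\kappa_t\sle1-\frac\sigma{m\ell+1}+Cn^{-1/4}.
\]
Substitute this into \eqref{eq:g1}, and bound $\sum_t\chi_t$ by \eqref{eq:g2} and \eqref{eq:g3}. The
result is $W\sge\sigma/(2m\ell)-\gamma-Cn^{-1/4}$. This implies \eqref{eq:glob} for large $n$.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $c_0$ large enough for Sections~\ref{sec:cons} and~\ref{sec:sos}, and let
\[
k_0=\big\lceil\Lambda(1+r/n^m)^{1/(m-1)}\big\rceil.
\]
If $c$ is large in terms of $c_0$ and $m$, then \eqref{eq:par} holds. Almost surely the first entries of
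the $u_t^j$ are nonzero. We make them positive by changing phases, which affects none of $W$,
$\delta_t$ and $\sigma$. By \eqref{eq:gs}, $P_{t-1}\varphi(u_t)\ne0$ for all $t$. So the $\varphi(u_t)$
are linearly independent. They are linear images of the $[u_t]_\oh$, which are thus independent too.

By Proposition~\ref{prop:q}, the form $W=1-q(z)$ vanishes at all $u_t$, and its matrix has norm at most
$\sqrt M+2n^m\le n^{2m}$. Lemmas~\ref{lem:loc} and~\ref{lem:glob} supply the remaining hypotheses of
Theorem~\ref{thm:crit}. None of these events involves the weights. So the assertions about
\eqref{eq:sdp} hold for all $k\ge Ck_0$.

Every positive decomposition of $\cH$ gives a feasible point at every order. Its measure on $K$
therefore has the same moments as the measure of \eqref{eq:H}, and the two measures coincide. Hence the
algorithm returns \eqref{eq:H} also if it stops at a lower order.
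\end{proof}

\section{The psd decompositions}\label{sec:psd}

A \emph{psd decomposition} of $\cH$ is an expression
$\mathfrak m(\cH)=\sum_{i=1}^sB_1^i\boxtimes\cdots\boxtimes B_m^i$ with nonzero Hermitian psd matrices
$B_j^i$. The least possible $s$ is $\psdrank(\cH)$. Nie and Yang \cite[Problem~7.3]{NY} ask how to
compute it.

\begin{corollary}\label{cor:psd}
On the event of Theorem~\ref{thm:main}, $\psdrank(\cH)=r$ for all positive weights. After proportional
terms are merged, every psd decomposition of $\cH$ is \eqref{eq:H}, up to the order of the terms.
\end{corollary}

\begin{proof}
Suppose that some $B_j^i$ has rank at least two. Every direction in its range occurs in some
decomposition of $B_j^i$ into psd matrices of rank one. So infinitely many pairwise nonproportional
tensors $[z]_\oh$ occur in positive decompositions of $\cH$. This contradicts the uniqueness shown
above. Hence all $B_j^i$ have rank one, and the psd decomposition is a positive decomposition.
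\end{proof}

The method of \cite[Lemma~4.1]{DNY} determines the psd rank when it equals the rank of an associated
tensor of format $n_1^2\times\cdots\times n_m^2$. That rank is at most $Cn^{2m-2}$. In
Corollary~\ref{cor:psd}, the psd rank can be larger by a factor $n/\operatorname{polylog}n$.

The next result shows that the range of $r$ in Theorem~\ref{thm:main} is optimal up to the logarithmic
factor. It also shows that high probability cannot be replaced by genericity.

\begin{proposition}\label{prop:sharp}
In each of the following cases, \eqref{eq:sdp} has at every order a feasible point that does not
satisfy \eqref{eq:flat}.
\begin{enumerate}
\item[(i)] $r>M^2/\nu$, for almost all $u_1,\ldots,u_r$ and all positive weights.
\item[(ii)] $r\ge M$, for a nonempty open set of points and weights.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to represent $\cH$ by a measure on $K$ with infinite support, because the ranks of its
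moment matrices increase strictly.

(i) By keeping the other terms fixed, we may assume $r=\lfloor M^2/\nu\rfloor+1\le M^2$. Then the
$[u_t]_\oh$ are almost surely linearly independent. Modulo phases, the points and weights form a
manifold of dimension $r\nu>M^2$. The map \eqref{eq:H} is real analytic on it, and the rank of its
differential does not depend on the weights. For almost all points this rank is maximal, so the fiber
has positive dimension. By linear independence, the points move along the fiber. A convex combination
of countably many of the corresponding measures has infinite support.

(ii) The tensor $\mathcal I$ with $\mathfrak m(\mathcal I)=I$ is $M$ times the mean of $[z]_\oh$ over
$\bS$. So it is an interior point of the separable cone. It has a positive decomposition with $M$ terms,
and hence one with $r$ terms if repetitions are allowed. For all nearby points and weights,
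$\cH-\mathcal I/2$ is separable. Adding a multiple of the uniform measure gives the required measure.
\end{proof}

\section{Conclusions and discussions}\label{sec:con}

We have shown that the semidefinite algorithm of \cite{DNY} decomposes random separable Hermitian tensors
exactly, for nearly all lengths at which a unique decomposition can be expected. The order needed is
polylogarithmic at length $M$ and grows at most polynomially in $r/M$. The theorem concerns random terms
and comparable dimensions, and it makes no claim about an arbitrary separable tensor. We have also not
proved a lower bound on the order.

\begin{problem}
Is an order of size $(r/n^m)^{1/(m-1)}$ necessary in Theorem~\ref{thm:main}, up to logarithmic factors?
\end{problem}

\begin{problem}
If $r/M$ stays bounded, does an order independent of $n$ suffice?
\end{problem}

\end{document}
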